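# Sharp Worst-Case Limits of PAC-Bayes Margin Bounds with Expectation Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

An expectation prior adapts a PAC-Bayes bound to the data distribution without setting examples aside. The prior is a function of a population mean, and the divergence is bounded over a confidence ball for that mean. This paper determines how much the method can gain in the worst case. We consider $m$ examples from a distribution on the unit sphere that is separable with margin $\gamma$, in sufficiently high dimension, as $\gamma\to0$ and $m\gamma^2\to\infty$. We allow any bounded Hilbert-valued statistic, any map from its mean to a prior, and any posterior. On some such distribution the bound is then at least $(1-o(1))\ln(m\gamma^2)/(m\gamma^2)$. The Gaussian prior centred at the origin already attains this value, so not even the leading constant can be improved. The result extends to any fixed number of adaptively nested expectations. On the same distributions, if $m\gamma^2\ge(\ln m)^3$, a prior learnt from half of the sample gives a bound of $(2+o(1))(\ln m)/m$.

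**Keywords:** PAC-Bayes bound, expectation prior, support vector machine, margin, lower bound

## 1. Introduction

The PAC-Bayes bound for support vector machines (SVMs) compares a Gaussian centred along the learnt weight vector with a Gaussian centred at the origin (Langford and Shawe-Taylor, 2002; Langford, 2005). When the margin is small, the divergence between the two dominates the bound. It is therefore natural to move the prior towards the place where the posterior is expected to lie.

Parrado-Hernández et al. (2012) study two ways of doing so. The first, due to Ambroladze et al. (2007), learns the prior on part of the sample and evaluates the bound on the rest. The second, the *expectation prior*, centres the prior at a multiple of $\mathbb E[yx]$ and pays for the error in estimating this vector. It keeps every example for the bound, and for the ordinary SVM it gave the smallest bound on two of their five data sets. Moreover, $\mathbb E[yx]$ is only one choice. One could use covariances, higher moments or kernel mean embeddings, combine them nonlinearly, or let one expectation determine the next.

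This paper asks how far all these choices can go. We work with unit-norm inputs of sufficiently high dimension that are separable with margin $\gamma$. The confidence level is fixed, $\gamma\to0$ and $m\gamma^2\to\infty$. We show that the best worst-case value of an expectation-prior bound is

$$(1+o(1))\,\frac{\ln(m\gamma^2)}{m\gamma^2},$$

which is the value given by the origin-centred prior. Priors and posteriors need not be Gaussian, classifiers need not be linear, and there is no upper limit on $m$. The underlying divergence bound holds even if the expectations are known to accuracy $m^{-A}$ for any fixed $A$.

Earlier lower bounds answer different questions. Grønlund et al. (2020) and Larsen and Schalburg (2025) determine, up to constants, the best bound that holds uniformly over large-margin classifiers. The lower bound there exhibits one classifier that generalizes badly, so it does not limit what can be certified for a well-chosen posterior. Livni and Moran (2020) prove a limitation of PAC-Bayes for thresholds with distribution-independent priors. Dziugaite et al. (2021) show, for a particular learning algorithm, that a prior trained on data can beat every distribution-dependent prior. Our result concerns a narrower family of priors than theirs, but it covers all posteriors and has the exact constant. We are not aware of an earlier proof of this constant even for distribution-independent priors.

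The closest work in technique comes from the statistical query model of Kearns (1998). We borrow the idea of matching moments along a hidden direction from Diakonikolas et al. (2017) and from Dagan and Feldman (2020). The latter use it to show that large-margin learning is hard for non-adaptive queries. Their argument hides which of two separators is correct, and an ambiguity of that kind forces a divergence of only $\ln2$. Here we must hide $\gamma^{-2}\ln(m\gamma^2)$ nats without losing a constant factor in either the margin or the information.

Section 2 reviews the origin-centred bound, and Section 3 defines general expectation priors. Section 4 proves the lower bound. Section 5 shows that, when $m\gamma^2\ge(\ln m)^3$, the hard distributions are easy for a prior learnt on separate data. Section 6 discusses the scope of the results.

## 2. PAC-Bayes Bound for Large-Margin Classifiers

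Let $\mathcal D$ be a distribution of pairs $(x,y)$, where $x$ is a unit vector in a feature space $\mathbb R^d$ and $y\in\{-1,1\}$. It has *margin* $\gamma$ if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. A classifier is any function $c$ from inputs to $\{-1,1\}$. All maps and families of classifiers are assumed jointly measurable.

For a distribution $Q$ over classifiers, $Q_{\mathcal D}$ is its average true error and $\hat Q_S$ is its average error on a sample $S\sim\mathcal D^m$. Write $\mathrm{kl}$ for the binary relative entropy, and $\mathrm{kl}^{-1}(q,a)=\sup\{p:\mathrm{kl}(q\|p)\le a\}$.

**Theorem 1 (PAC-Bayes bound; Seeger, 2002; Langford, 2005)** *Let the prior $P$ be independent of $S$. With probability at least $1-\delta$, every $Q$ satisfies*

$$Q_{\mathcal D}\le \mathrm{kl}^{-1}\Big(\hat Q_S,\ \frac{\mathrm{KL}(Q\|P)+\ln\frac{m+1}{\delta}}{m}\Big).$$

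We use the standard estimates

$$1-e^{-a}\le \mathrm{kl}^{-1}(q,a)\le q+a+\sqrt{2qa}.\tag{1}$$

The first is monotonicity in $q$. The second follows from $\mathrm{kl}(q\|p)\ge p-q-q\ln(p/q)$ and $\ln(1+t+t^2/2)\le t$.

Throughout the paper,

$$L=\ln(m\gamma^2),\qquad N=\min\{L,\ln(1/\gamma)\}.$$

Asymptotic statements refer to any sequence of parameters with $N\to\infty$ and $\delta\in(0,1)$ fixed. "Eventually" means from some point of that sequence on.

We identify $v\in\mathbb R^d$ with the classifier $\operatorname{sign}\langle v,\cdot\rangle$. The posterior $\mathcal N(v,I)$ errs on $(x,y)$ with probability $\bar\Phi(y\langle v,x\rangle)$, where $\bar\Phi$ is the standard Gaussian upper tail.

**Proposition 2 (Origin-centred prior)** *Let $\mathcal D$ have margin $\gamma$, and let $w$ be the unit normal of the hard-margin SVM without offset. For $P=\mathcal N(0,I)$ and $Q=\mathcal N(\gamma^{-1}\sqrt{2L}\,w,I)$, the bound of Theorem 1 is at most $(1+o(1))L/(m\gamma^2)$.*

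**Proof** We have $\hat Q_S\le\bar\Phi(\sqrt{2L})\le 1/(m\gamma^2)$ and $\mathrm{KL}(Q\|P)=L/\gamma^2$. Also $\ln m=L+2\ln(1/\gamma)=o(L/\gamma^2)$. Apply (1). ∎

## 3. PAC-Bayes Bounds with General Expectation Priors

This section states the method of Parrado-Hernández et al. (2012, Section 3.2) with its design choices left free.

**Definition 3 (Expectation prior)** *An expectation prior of depth $T$ consists of:*

- *statistics $\psi_j(x,y;g_{<j})$, $j=1,\dots,T$, with values in the unit balls of separable Hilbert spaces $\mathcal G_j$, where $g_{<j}=(g_1,\dots,g_{j-1})\in\mathcal G_1\times\dots\times\mathcal G_{j-1}$;*
- *a map $\Pi$ from sequences $g=(g_1,\dots,g_T)$ to distributions over classifiers.*

*A sequence $g$ is $\tau$-compatible with $\mathcal D$ if*

$$\big\|g_j-\mathbb E_{\mathcal D}\,\psi_j(x,y;g_{<j})\big\|\le\tau\qquad\text{for all } j.$$

*The set of such sequences is $\mathcal C_\tau(\mathcal D)$. The set $\mathcal C_\tau(S)$ is defined in the same way with empirical means.*

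The statistics and the map may depend on $m$, $\gamma$ and $\delta$. Exactly one sequence $g(\mathcal D)$ is $0$-compatible with $\mathcal D$, and the prior is $\Pi(g(\mathcal D))$. Since this prior is unknown, the bound charges the largest divergence that the sample leaves possible. Put $\tau_m=(2+\sqrt{2\ln(2T/\delta)})/\sqrt m$ and

$$K_S(Q)=\sup_{g\in\mathcal C_{\tau_m}(S)}\mathrm{KL}(Q\|\Pi(g)),\qquad B_S(Q)=\mathrm{kl}^{-1}\Big(\hat Q_S,\frac{K_S(Q)+\ln\frac{2(m+1)}\delta}{m}\Big).$$

**Proposition 4 (General expectation-prior bound)** *Fix any $g\in\mathcal C_{1/\sqrt m}(\mathcal D)$, for instance $g(\mathcal D)$. With probability at least $1-\delta$, every $Q$ satisfies both $\mathrm{KL}(Q\|\Pi(g))\le K_S(Q)$ and $Q_{\mathcal D}\le B_S(Q)$.*

**Proof** Each $\psi_j(\cdot\,;g_{<j})$ is a fixed function of norm at most one. The distance between its empirical and true means has expectation at most $1/\sqrt m$. By McDiarmid's inequality, this distance exceeds $(1+\sqrt{2\ln(2T/\delta)})/\sqrt m$ with probability at most $\delta/(2T)$. Hence $g\in\mathcal C_{\tau_m}(S)$ with probability at least $1-\delta/2$. Now apply Theorem 1 to $\Pi(g)$ at level $\delta/2$. ∎

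For $T=1$, $\psi_1=yx$ and $\Pi(g)=\mathcal N(\eta g,I)$, we obtain

$$K_S(\mathcal N(v,I))=\tfrac12\Big(\Big\|v-\frac{\eta}{m}\sum_i y_ix_i\Big\|+\eta\tau_m\Big)^2 .$$

This is Theorem 9 of Parrado-Hernández et al. (2012) for unit-norm features. Their mixture bound (Theorem 10) and their stretched-covariance bound (Theorem 11, with stretch at least one) are upper estimates of $B_S$ for other choices of $\Pi$. A lower bound on $B_S$ therefore applies to all three.

Depth one also includes priors centred at the population ridge regression solution, or shaped by the population covariance. Depth $T$ includes priors centred at the result of $T$ steps of population gradient descent on a Lipschitz loss.

## 4. A Lower Bound for Expectation Priors

We first describe a distribution, indexed by a direction $u$, on which accurate classification requires a large divergence from any prior that does not know $u$. Its mean reveals $u$, so on its own it is easy for an expectation prior. We then add correctly labelled examples that hide $u$ from the statistics. After this addition the original distribution keeps mass $e^{-o(L)}$, which is enough to preserve the leading constant.

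### 4.1 Parameters and Notation

Fix $A>0$ and $\alpha\in(0,1/10)$, and assume

$$N\to\infty,\qquad 1\le T=o(N/\ln N).\tag{2}$$

Implied constants may depend on $A$ and $\alpha$. All statements in Sections 4.1–4.3 hold eventually, uniformly over the expectation prior. Set

$$\beta=\alpha+\alpha^2,\qquad \rho=\frac{\gamma}{1-\alpha},\qquad n=\Big\lfloor\frac{2(1-\alpha)L}{\rho^2\tan^2\beta}\Big\rfloor,$$

$$k=\Big\lceil\frac{4(A+1)\ln m}{\ln(1/\gamma)}\Big\rceil,\qquad b=\sqrt{k/n},\qquad s=\frac{2T\rho}{\alpha}.$$

Since $\ln m=L+2\ln(1/\gamma)$ and $T\le N$,

$$n\rho^2=\Theta(L),\qquad k=\Theta(L/N),\qquad \rho/b=\Theta(\sqrt N),\qquad b\le\rho\le s\le\tfrac12\sqrt\gamma .\tag{3}$$

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^n$, and let $\omega$ be the law of one coordinate. The density of $\omega$ is proportional to $(1-t^2)^{(n-3)/2}$. Its even moments are at most those of $\mathcal N(0,1/n)$, so

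$$\int t^{2k}\,d\omega\le b^{2k},\qquad \int e^{at}\,d\omega\le e^{a^2/(2n)}.\tag{4}$$

For a unit vector $u$, let $\sigma_{u,t}$ be the uniform distribution on the slice $\{v:\|v\|=1,\ \langle u,v\rangle=t\}$. For a finite signed measure $\nu$ on $[-1,1]$, put $\nu_u=\int\sigma_{u,t}\,\nu(dt)$. In particular $\omega_u=\sigma$ for every $u$.

We write $|\nu|$ for the variation measure of $\nu$ and $\|\nu\|$ for the total mass of $|\nu|$. The uniform distribution on an interval $J$ is $U_J$. Finally, $\nu\equiv\nu'$ means that the two measures give the same integral to every polynomial of degree at most $k$.

### 4.2 A Component That Requires a Large Divergence

Let $Z_u=\{v:\|v\|=1,\ \rho\le\langle u,v\rangle\le2\rho\}$. Draw a uniform label $y$, and then an input uniformly from $Z_{yu}$. A rule that predicts $+1$ with probability $f(v)$ has error

$$e_f(u)=\tfrac12\,\mathbb E_\sigma[1-f\mid Z_u]+\tfrac12\,\mathbb E_\sigma[f\mid Z_{-u}].$$

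Define

$$\xi=\frac{\alpha^2}{8\pi}\Big(1-\frac{\rho^2\tan^2\beta}{1-\rho^2}\Big)^{n/2}=e^{-(1-\alpha+o(1))L}.\tag{5}$$

**Lemma 5 (One rule serves few directions)** *For every measurable $f$ with values in $[0,1]$, the set $G=\{u:e_f(u)<\xi\}$ satisfies $\sigma(G)\le e^{-n\alpha^2/2}$.*

**Proof** We first show that any $u\in G$ and $u'\in-G$ form an angle larger than $2\alpha$. Suppose not. We have

$$e_f(u)+e_f(-u')\ \ge\ \tfrac12\mathbb E_\sigma[1-f\mid Z_u]+\tfrac12\mathbb E_\sigma[f\mid Z_{u'}]\ \ge\ \frac{\sigma(Z_u\cap Z_{u'})}{2\sigma(Z_u)}.\tag{6}$$

Project a uniform point of the sphere onto a plane containing $u$ and $u'$. Let $(R,\varphi)$ be its polar coordinates, with $\varphi$ measured from the bisector of $u$ and $u'$. The angle is uniform and independent of $R$, and

$$\Pr(R\ge t)=h(t):=(1-t^2)^{(n-2)/2}.$$

Thus $\sigma(Z_u)\le h(\rho)$. The point lies in $Z_u\cap Z_{u'}$ whenever $|\varphi|\le\alpha^2$ and $\rho/\cos\beta\le R\le2\rho$. Since $\cos^2\beta\ge1/2$,

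$$h(2\rho)/h(\rho/\cos\beta)\le e^{-(n-2)\rho^2}\le\tfrac12 .$$

The right side of (6) is therefore at least

$$\frac{\alpha^2}{4\pi}\,\frac{h(\rho/\cos\beta)}{h(\rho)}=\frac{\alpha^2}{4\pi}\Big(1-\frac{\rho^2\tan^2\beta}{1-\rho^2}\Big)^{(n-2)/2}\ge2\xi .$$

This contradicts $u,-u'\in G$.

We finish with the Brunn–Minkowski argument of Arias-de-Reyna et al. (1998). Let $\tilde G=\{au:u\in G,\ 0\le a\le1\}$. For $u\in G$ and $u'\in-G$, the convex function $\|au+a'u'\|/2$ on $[0,1]^2$ is largest at a corner, so it is at most $\max\{1/2,\cos\alpha\}=\cos\alpha$. Hence $(\tilde G-\tilde G)/2$ lies in the ball of radius $\cos\alpha$. By the Brunn–Minkowski inequality its volume is at least that of $\tilde G$. This gives $\sigma(G)\le\cos^n\alpha\le e^{-n\alpha^2/2}$. ∎

### 4.3 Hiding the Component from the Statistics

The first lemma says that, along a random direction, a bounded statistic detects little beyond the first $k$ moments. Because the measures are supported near zero, the small value of $k$ in (3) suffices.

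**Lemma 6 (Hidden direction)** *Let $f$ map the sphere into the unit ball of a separable Hilbert space. Let $\nu$ be a finite signed measure on $[-\sqrt\gamma,\sqrt\gamma]$ with $\nu\equiv a\omega$, where $a\in\{0,1\}$. Then*

$$\mathbb E_{u\sim\sigma}\Big\|\int f\,d\nu_u-a\int f\,d\sigma\Big\|\le\theta\|\nu\|,\qquad\text{where }\theta=2m^{-A-1}.$$

**Proof** We use the Funk–Hecke formula and Laplace's integral (Atkinson and Han, 2012, Chapter 2). Averaging over $\sigma_{u,t}$ is a contraction on $L^2(\sigma)$, and it multiplies spherical harmonics of degree $\ell$ by

$$P_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,V\big)^\ell .$$

Here $V$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The function $P_\ell$ is a polynomial of degree $\ell$, and $\int P_\ell\,d\omega=0$ for $\ell\ge1$.

The operator in the lemma therefore has multiplier $0$ in degrees $\ell\le k$, and multiplier $\int P_\ell\,d\nu$ in higher degrees. Let $|t|\le\sqrt\gamma$. The number $t+\mathrm i\sqrt{1-t^2}\,V$ always has modulus at most $1$, and it has modulus at most $\sqrt{2\gamma}$ when $|V|\le\sqrt\gamma$. By (4) in dimension $n-1$, for $\ell>k$,

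$$|P_\ell(t)|\le(2\gamma)^{k/2}+2e^{-(n-1)\gamma/2}\le\theta .$$

The last step uses $(2\gamma)^{k/2}\le\gamma^{k/4}\le m^{-A-1}$ and $\ln m=o(n\gamma)$. So the operator norm is at most $\theta\|\nu\|$. Apply this to each coordinate of $f$ in an orthonormal basis, sum the squares, and use Jensen's inequality. ∎

The next lemma reproduces given moments on a prescribed interval.

**Lemma 7 (Moving moments)** *Let $J$ be a bounded interval of length $|J|>0$, and let $\Delta(t)=\sup_{t'\in J}|t-t'|$. For every finite positive measure $\nu$ on $[-1,1]$ there is a signed measure $\nu^J\equiv\nu$ with*

$$|\nu^J|\le\Big(\int\big(11\Delta(t)/|J|\big)^k\,\nu(dt)\Big)\,U_J .$$

**Proof** Divide $J$ into $k+1$ intervals of length $h=|J|/(k+1)$. Draw $t_0$ uniformly from the first, and put $t_i=t_0+ih$ for $i\le k$. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials of these nodes, and define

$$\nu^J=\mathbb E_{t_0}\sum_{i=0}^k\Big(\int\ell_i\,d\nu\Big)\delta_{t_i}.$$

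Interpolation gives $\nu^J\equiv\nu$. Using $(k+1)^k\le e^kk!$,

$$|\ell_i(t)|\le\frac{\Delta(t)^k}{h^k\,i!\,(k-i)!}\le\frac{(2\Delta(t)/h)^k}{k!}\le\big(2e\Delta(t)/|J|\big)^k .$$

Finally, $\mathbb E_{t_0}\sum_i\delta_{t_i}=(k+1)U_J\le2^kU_J$, and $4e<11$. ∎

From now on $J=[0,b]$ and $H=[s,2s]$. To keep an exact margin we need a substitute for $\omega$ that has no tails.

**Lemma 8 (Background measure)** *There is a probability measure $\omega'\equiv\omega$ on $[-\rho,\rho]$ with $\omega'\ge\frac18e^{-k}U_J$.*

**Proof** The normalizing constant of the density of $\omega$ is at least $\sqrt{(n-3)/(2\pi)}\ge\sqrt n/4$. On $J$ we have $(1-t^2)^{(n-3)/2}\ge e^{-nb^2}=e^{-k}$. Since $b\sqrt n\ge1$, it follows that $\omega|_{[-\rho,\rho]}\ge\frac14e^{-k}U_J$.

Let $\nu$ be the restriction of $\omega$ to $|t|>\rho$. On that set $\Delta(t)\le2|t|\le2t^2/\rho$. Lemma 7, (4) and (3) give

$$|\nu^J|\le(22b/\rho)^k\,U_J\le\tfrac18e^{-k}U_J .$$

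Take $\omega'=\omega|_{[-\rho,\rho]}+\nu^J$. ∎

By Lemmas 7 and 8, every probability measure $\nu$ on $[0,2s]$ satisfies

$$|\nu^H|\le W_1U_H,\qquad|\nu^J|\le W_2\,\omega',\qquad\text{where } W_1=22^k,\quad W_2=8(22es/b)^k.\tag{7}$$

Put $p=1/(W_1W_2)$. By (3), $\ln(1/p)=O(k\ln N)=O(L\ln N/N)$. Hence (2) gives

$$p_*:=p^T/2=e^{-o(L)}.\tag{8}$$

**The masking construction.** Let $\nu_0,\dots,\nu_T$ be probability measures on $[0,2s]$. Put $\chi_j=U_H$ for $j<T$ and $\chi_T=\nu_T$. On vectors $t=(t_0,\dots,t_T)$ define

$$F_j=\nu_0\otimes\dots\otimes\nu_{j-1}\otimes\chi_j\otimes(\omega')^{\otimes(T-j)},\qquad 0\le j\le T,$$

$$G_j=\nu_0\otimes\dots\otimes\nu_{j-2}\otimes\nu_{j-1}^H\otimes\chi_j^J\otimes(\omega')^{\otimes(T-j)},\qquad 1\le j\le T.$$

Each has total mass one, and (7) gives $p|G_j|\le F_{j-1}$. Therefore, for $0\le j\le T$,

$$M_j:=F_0+\sum_{i=1}^{j}p^i(F_i-G_i)=p^jF_j+\sum_{i=1}^{j}p^{i-1}(F_{i-1}-pG_i)\tag{9}$$

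is a probability measure. Under $M_j$, the coordinates after $t_j$ have law $\omega'$ and are independent of each other and of $(t_0,\dots,t_j)$. Also $M_T\ge p^T\,\nu_0\otimes\dots\otimes\nu_T$.

We use the construction twice:

- the *hard* choice is $\nu_0=\dots=\nu_{T-1}=\delta_0$ and $\nu_T=\omega(\,\cdot\mid[\rho,2\rho])$;
- the *easy* choice is $\nu_0=\dots=\nu_T=\delta_\gamma$.

The easy choice is needed only in Section 5. Let $\bar M_j$ be the average of the two resulting measures $M_j$. Then $\bar M_T$ contains each of the two products $\nu_0\otimes\dots\otimes\nu_T$ with weight $p_*$. We call them the hard and the easy component.

**The data distribution.** Put $\lambda_j=\alpha/T$ for $j<T$ and $\lambda_T=1-\alpha$. Given unit vectors $\mathbf u=(u_0,\dots,u_T)$ in $\mathbb R^n$, draw $t\sim\bar M_T$. Then draw independently $v_j\sim\sigma_{u_j,t_j}$ and a uniform label $y$. Set

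$$z=(\sqrt{\lambda_0}\,v_0,\dots,\sqrt{\lambda_T}\,v_T),\qquad x=yz,\qquad w^*=(\sqrt{\lambda_0}\,u_0,\dots,\sqrt{\lambda_T}\,u_T).$$

These are unit vectors in $\mathbb R^{(T+1)n}$. Let $\mathcal D_{\mathbf u}$ be the law of $(x,y)$.

**Lemma 9 (Masking)** *Every $\mathcal D_{\mathbf u}$ has margin $\gamma$ with respect to $w^*$. Let $u_0,\dots,u_T$ be independent and uniform. For every expectation prior of depth $T$ there is a sequence $g^*$, depending on $u_0,\dots,u_{T-1}$ but not on $u_T$, such that $g^*\in\mathcal C_{m^{-A}}(\mathcal D_{\mathbf u})$ with probability at least $1/2$.*

**Proof** The margin of an example is $\sum_j\lambda_jt_j$. It is at least $(1-\alpha)\rho=\gamma$ on the hard component and equals $\gamma$ on the easy one. By (9), the remaining mass is absolutely continuous with respect to the sum of the measures $F_j$ with $j<T$. Under such an $F_j$, the coordinates before $t_j$ are nonnegative, $t_j\ge s$, and the later coordinates are at least $-\rho$. The margin is then at least $\alpha s/T-\rho=\rho\ge\gamma$.

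For a signed measure $M$ on vectors $t$, write $M[f]$ for the integral of $f(z)$ when $t$ is weighted by $M$ and $z$ is generated from $t$ as above. Let $R_j$ be obtained from $\bar M_{j-1}$ by replacing $\omega'$ with $\omega$ in coordinates $j,\dots,T$. Define recursively

$$f_j(z)=\tfrac12\big(\psi_j(z,1;g^*_{<j})+\psi_j(-z,-1;g^*_{<j})\big),\qquad g_j^*=R_j[f_j].$$

Since $\omega_u=\sigma$ for all $u$, induction shows that $g_j^*$ depends only on $u_0,\dots,u_{j-1}$. Consequently $f_j$ does not depend on $u_{j-1},\dots,u_T$.

The true expectation of the $j$th statistic is $\bar M_T[f_j]$. We compare it with $g_j^*$ in two steps.

First, for either choice of the measures $\nu_i$, we have $M_T-M_{j-1}=\sum_{i\ge j}p^i(F_i-G_i)$. The products $F_i$ and $G_i$ differ only in coordinates $i-1$ and $i$, where their difference is

$$(\nu_{i-1}-\nu_{i-1}^H)\otimes\chi_i\;+\;\nu_{i-1}^H\otimes(\chi_i-\chi_i^J).$$

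Each of these two terms has a factor $\equiv0$ in some coordinate $l\ge j-1$. Fix all directions other than $u_l$, and integrate $f_j$ over all blocks other than $v_l$. The resulting function of $v_l$ does not depend on $u_l$. Its norm is at most $1$ for the first term and at most $W_1$ for the second. Lemma 6 with $a=0$ gives

$$\mathbb E\big\|p^i(F_i-G_i)[f_j]\big\|\le p\,\big(1+W_1+W_1(1+W_2)\big)\,\theta\le4\theta .$$

Second, pass from $\bar M_{j-1}$ to $R_j$ one coordinate at a time. By Lemma 6 with $a=1$, each of the at most $T$ replacements changes the integral by at most $\theta$ in expected norm.

Together these give $\mathbb E\|\bar M_T[f_j]-g_j^*\|\le5T\theta$. By Markov's inequality and a union bound over $j$, compatibility fails with probability at most $5T^2\theta m^A=10T^2/m\le1/2$. ∎

### 4.4 The Lower Bound

**Theorem 10 (Divergence lower bound for expectation priors)** *Fix $A>0$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\varepsilon)$ for which the following holds eventually under (2). For every $d\ge CTL/\gamma^2$ and every expectation prior of depth $T$ on $\mathbb R^d$, there are a distribution $\mathcal D$ with margin $\gamma$ and a sequence $g^*\in\mathcal C_{m^{-A}}(\mathcal D)$ such that every posterior $Q$ satisfies*

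$$Q_{\mathcal D}>\frac{L}{m\gamma^2}\qquad\text{or}\qquad\mathrm{KL}(Q\|\Pi(g^*))\ge(1-\varepsilon)\frac{L}{\gamma^2}.$$

**Proof** Choose $\alpha$ so small that

$$\kappa:=\frac{(1-\alpha)^3\alpha^2}{\tan^2(\alpha+\alpha^2)}>1-\varepsilon .$$

This is possible because $\kappa\to1$ as $\alpha\to0$. With $C=4/\alpha^2$ we have $(T+1)n\le d$, so the construction fits in a subspace of $\mathbb R^d$. Draw $\mathbf u$ at random and take $g^*$ from Lemma 9.

On the hard component, the vectors $yv_0,\dots,yv_{T-1}$ are uniform on the equators of $u_0,\dots,u_{T-1}$, independently of $(y,yv_T)$. Given $y$, the vector $yv_T$ is uniform on $Z_{yu_T}$. For a classifier $c$, let $f_c(v)$ be the probability, over the first $T$ blocks, that $c$ predicts $+1$ when $yv_T=v$. This function does not depend on $u_T$, and the error of $c$ on the hard component is $e_{f_c}(u_T)$.

Let $E=\{c:e_{f_c}(u_T)<\xi\}$. The prior $\Pi(g^*)$ does not depend on $u_T$, so Lemma 5 and Fubini's theorem give

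$$\mathbb E\,\Pi(g^*)(E)\le e^{-n\alpha^2/2}.$$

Thus $\Pi(g^*)(E)\le4e^{-n\alpha^2/2}$ with probability at least $3/4$. Fix a value of $\mathbf u$ for which this inequality and the compatibility in Lemma 9 both hold, and put $\mathcal D=\mathcal D_{\mathbf u}$.

Suppose $Q_{\mathcal D}\le L/(m\gamma^2)=Le^{-L}$. Every classifier outside $E$ has error at least $p_*\xi$. By (5) and (8),

$$1-Q(E)\le\frac{Le^{-L}}{p_*\xi}=e^{-(\alpha-o(1))L}=o(1).$$

The data processing inequality now yields

$$\mathrm{KL}(Q\|\Pi(g^*))\ge Q(E)\ln\frac1{\Pi(g^*)(E)}-\ln2\ge(1-o(1))\frac{n\alpha^2}2=(\kappa-o(1))\frac L{\gamma^2}.$$

None of the $o(1)$ terms depends on $Q$ or on the expectation prior. ∎

**Corollary 11 (Sharp worst-case value of the bound)** *Fix $\varepsilon\in(0,1)$. Eventually under (2), for every $d\ge C(\varepsilon/2)\,TL/\gamma^2$ and every expectation prior of depth $T$ on $\mathbb R^d$, some distribution with margin $\gamma$ satisfies*

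$$\Pr\Big(\inf_QB_S(Q)\ge(1-\varepsilon)\frac{\ln(m\gamma^2)}{m\gamma^2}\Big)\ge1-\delta .$$

*The constant map $\Pi=\mathcal N(0,I)$ achieves $\inf_QB_S(Q)\le(1+o(1))\ln(m\gamma^2)/(m\gamma^2)$ on every distribution with margin $\gamma$.*

**Proof** Apply Theorem 10 with $A=1/2$ and $\varepsilon/2$, and apply Proposition 4 to $g^*$. On the event of that proposition, the first alternative of the theorem gives $B_S(Q)\ge Q_{\mathcal D}>Le^{-L}$. By (1), the second gives

$$B_S(Q)\ge1-\exp\big(-(1-\varepsilon/2)Le^{-L}\big)\ge(1-\varepsilon)Le^{-L}.$$

The upper bound is Proposition 2 with $\delta/2$ in place of $\delta$. ∎

For Gaussian priors whose centre depends regularly on the expectation, even exact knowledge of that expectation does not help.

**Corollary 12 (Exactly known expectation)** *In Theorem 10, let $T=1$ and $\Pi(g)=\mathcal N(\Gamma(g),I)$, where $\Gamma$ is $m^A$-Lipschitz. Then every $Q=\mathcal N(v,I)$ with $Q_{\mathcal D}\le L/(m\gamma^2)$ satisfies*

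$$\mathrm{KL}\big(Q\,\|\,\Pi(g(\mathcal D))\big)\ge(1-\varepsilon-o(1))\,L/\gamma^2 .$$

**Proof** We have $\|\Gamma(g^*)-\Gamma(g(\mathcal D))\|\le1$ and $\|v-\Gamma(g^*)\|^2\ge2(1-\varepsilon)L/\gamma^2$. Apply the triangle inequality. ∎

This covers the prior $\mathcal N(\eta\,\mathbb E[yx],I)$ for every scale $0\le\eta\le m^A$.

## 5. Comparison with Priors Learnt from Separate Data

Let $w_r$ be the unit normal of the hard-margin SVM trained on the first $r=\lfloor m/2\rfloor$ examples. Take

$$P=\mathcal N(\eta w_r,I),\qquad\eta=2\sqrt{2\ln m}/\gamma .$$

Write $B^{\rm sep}_S(Q)$ for the bound of Theorem 1 with this prior, evaluated on the other $m-r$ examples. This is Corollary 5 of Parrado-Hernández et al. (2012). Their hard-margin *prior SVM* returns the vector $v$ closest to $\eta w_r$ that satisfies $y_i\langle v,x_i\rangle\ge1$ on those examples.

The separate-data bound does not multiply $\gamma^{-2}$ by a logarithm. This follows from the classical leave-one-out analysis of the SVM (Jaakkola and Haussler, 1999; see Hanneke and Kontorovich, 2021, for high-probability error bounds). Appendix A gives the short derivation.

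**Proposition 13 (Separate data, worst case)** *For $m\ge2$ and every distribution with margin $\gamma$,*

$$\mathbb E\,B_S^{\rm sep}(P)\le\frac{8\gamma^{-2}+2+4\ln\frac{m+1}\delta}{m}.$$

On the distributions of Section 4 the gap between the two methods can be much larger than a logarithm.

**Theorem 14 (Separate data on the hard distributions)** *Assume (2) and $m\gamma^2\ge(\ln m)^3$. For every $\mathcal D_{\mathbf u}$, the following hold with probability $1-o(1)$.*

1. *The prior SVM returns $\eta w_r$, and its bound is $B_S^{\rm sep}(P)=(2+o(1))(\ln m)/m$.*
2. *If $w_m$ is the unit normal of the hard-margin SVM trained on all of $S$, then*

$$B_S^{\rm sep}\big(\mathcal N(\eta w_m,I)\big)=O\Big(\frac{\ln m}{m}+\frac{\ln m}{(m\gamma^2)^{4/3}}\Big).$$

**Proof** On the easy component, $z=yx$ has mean $\gamma w^*$. By (8), $p_*r=\gamma^{-2}e^{(1-o(1))L}\to\infty$. So with probability $1-o(1)$, at least $p_*r/2$ of the first $r$ examples come from this component. Conditionally on such a count, their average $\bar z$ satisfies $\mathbb E\|\bar z-\gamma w^*\|^2\le2/(p_*r)$. By Markov's inequality, with probability $1-o(1)$,

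$$\|\bar z-\gamma w^*\|\le\gamma e^{-L/3}.$$

Both $w=w_r$ and $w=w_m$ have margin at least $\gamma$ on these examples. Hence $\gamma\le\langle w,\bar z\rangle\le\gamma\langle w,w^*\rangle+\gamma e^{-L/3}$, and so

$$\|w-w^*\|^2\le2e^{-L/3}.\tag{10}$$

Condition on such a first half, and put $a=w_r-w^*$. For a new example with a given $t$, decompose each block of $z$ along $u_j$ and orthogonally to it. The parallel part of $z$ has norm at most $2s=O(L\gamma)$. By (10), it contributes at most $\gamma/4$ to $|\langle a,z\rangle|$.

The orthogonal parts are independent and uniform on spheres of radius at most one in dimension $n-1$. By (4), their total contribution is sub-Gaussian with variance proxy $\|a\|^2/(n-1)$. Since $\langle w^*,z\rangle\ge\gamma$,

$$\Pr\big(\langle w_r,z\rangle<\gamma/2\big)\le\exp\Big(-\frac{(n-1)\gamma^2e^{L/3}}{64}\Big)\le m^{-2}.$$

The last step uses $n\gamma^2\to\infty$ and $e^{L/3}\ge\ln m$.

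With probability $1-o(1)$, therefore, every example of the second half has $\eta\langle w_r,z\rangle\ge\sqrt{2\ln m}\ge1$. The prior SVM then returns $\eta w_r$, whose empirical stochastic error is at most $1/m$ and whose divergence is zero. The first claim follows from (1).

The posterior $\mathcal N(\eta w_m,I)$ also has empirical error at most $1/m$. By (10), its divergence is at most $4\eta^2e^{-L/3}=32\gamma^{-2}e^{-L/3}\ln m$. The second claim follows from (1). ∎

For example, take $\gamma=m^{-1/2+a}$ with fixed $0<a<1/2$, and dimension $d\ge m$. For every expectation prior of fixed depth there is a distribution on which, with probability at least $1-\delta$, its bound is $\Omega(m^{-2a}\ln m)$ for all posteriors. On the same distribution, with probability $1-o(1)$, the prior SVM certifies $O((\ln m)/m)$. The ratio is $\Omega(m^{1-2a})$.

## 6. Conclusions

We have determined the worst-case value of expectation-prior bounds for high-dimensional separable problems, in the limit $\gamma\to0$ and $m\gamma^2\to\infty$. For bounded statistics and depth $o(N/\ln N)$, that value is the one already given by the origin-centred Gaussian, including its constant. Learning the prior on separate data improves the worst case by an unbounded factor. On the distributions constructed here, the improvement can be almost linear in $m$.

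These are worst-case statements, so they are consistent with gains on particular data sets. They also concern one way of controlling the divergence, namely through norm estimates of the expectations. They do not cover the localization arguments of Catoni (2007) and Lever et al. (2013), priors centred at the expected output of an algorithm (Rivasplata et al., 2018), or differentially private priors (Dziugaite and Roy, 2018). The best constant when $m\gamma^2$ stays bounded, and the effect of much deeper nesting, are not settled here.

## Appendix A.

We prove Proposition 13. Draw $r+1$ examples and put $z_i=y_ix_i$. Let $v=\sum_ia_iz_i$ be the vector of least norm with $\langle v,z_i\rangle\ge1$ for all $i$, where $a_i\ge0$ are the dual variables. Complementary slackness gives $\sum_ia_i=\|v\|^2\le\gamma^{-2}$.

Let $v'$ be the solution without example $i$. Since $v$ is feasible for that problem, $\langle v',v-v'\rangle\ge0$. Moreover,

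$$\langle v-a_iz_i,\,v'-v\rangle=\sum_{j\ne i}a_j\big(\langle v',z_j\rangle-1\big)\ge0 .$$

Adding the two inequalities gives $\|v-v'\|^2\le a_i\langle z_i,v-v'\rangle$. Hence $\|v-v'\|\le a_i$ and $\langle v',z_i\rangle\ge1-a_i$.

At most $2\gamma^{-2}$ indices have $a_i>1/2$, and $\|v'\|\le1/\gamma$. By exchangeability, a new example has $\langle w_r,z\rangle<\gamma/2$ with probability at most $2/(\gamma^2(r+1))\le4/(m\gamma^2)$. On any other example the stochastic error of $P$ is at most $\bar\Phi(\sqrt{2\ln m})\le1/m$. The expected empirical error on the second half is thus at most $(4\gamma^{-2}+1)/m$. The divergence is zero, and (1) implies $\mathrm{kl}^{-1}(q,a)\le2q+2a$, which gives the claim. ∎

## References

A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. In *Advances in Neural Information Processing Systems 19*, 2007.

J. Arias-de-Reyna, K. Ball, and R. Villa. Concentration of the distance in finite dimensional normed spaces. *Mathematika*, 45, 1998.

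K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. In *NeurIPS*, 2018.

G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, and D. M. Roy. On the role of data in PAC-Bayes bounds. In *AISTATS*, 2021.

A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

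S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *ALT*, 2021.

T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *AISTATS*, 1999.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

J. Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6:273–306, 2005.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *Advances in Neural Information Processing Systems*, 2002.

K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv preprint, 2025.

G. Lever, F. Laviolette, and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 473, 2013.

R. Livni and S. Moran. A limitation of the PAC-Bayes framework. In *NeurIPS*, 2020.

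E. Parrado-Hernández, A. Ambroladze, J. Shawe-Taylor, and S. Sun. PAC-Bayes bounds with data dependent priors. *Journal of Machine Learning Research*, 13:3507–3531, 2012.

O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun, and C. Szepesvári. PAC-Bayes bounds for stable algorithms with instance-dependent priors. In *NeurIPS*, 2018.

M. Seeger. PAC-Bayesian generalization error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 3:233–269, 2002.
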